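# A SHORT CONVERGENCE PROOF FOR A SEMISMOOTH NEWTON METHOD IN SEMILINEAR OPTIMAL CONTROL WITH BOX AND VOLUME CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amstutz and Laurain proved the local superlinear convergence of a semismooth Newton method for the regularized optimality system of a semilinear elliptic control problem with constraints $0\le u\le 1$ and $\int u=m$. We give a short proof of their theorem. The setting is theirs: a bounded convex or $\mathcal C^2$ domain in dimension two or three, a monotone nonlinearity $\psi$ with three bounded derivatives, a fixed admissible regularization, and the condition $1+\psi''(y)p\ge\gamma>0$ on the state and the adjoint state. The Newton system is written as one coercive variational equation for the adjoint state and the volume multiplier. The Lax–Milgram theorem then gives both its solvability and the required uniform bound. No compactness argument is needed, and three of the seven original conditions on the regularization are not used.

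*Mathematics Subject Classification.* 35J61, 49K20, 49M15.

*Key words and phrases.* Optimal control, semilinear equation, semismooth Newton method, volume constraint, Lax–Milgram theorem.

## 1. INTRODUCTION

The subject of this paper is Newton's method for the control problem

$$
\min_{u\in U_{ad}}\ \frac12\int_D (y-y^\dagger)^2\quad\text{subject to}\quad -\Delta y+\psi(y)=u\ \text{ in } D,\qquad y=0\ \text{ on }\partial D, \tag{1.1}
$$

where

$$
U_{ad}:=\Big\{u\in L^2(D):\ 0\le u\le 1\text{ a.e.},\ \int_D u=m\Big\},\qquad 0<m<|D|.
$$

Building on the treatment of linear state equations in [1], Amstutz and Laurain [2] approximate the optimality conditions of (1.1) by a nonsmooth equation $\Phi^\varepsilon(u,y,p,\lambda)=0$. Here $p$ is the adjoint state and $\lambda$ is the multiplier of the volume constraint. Their main result [2, Theorem 4.8] concerns a fixed $\varepsilon>0$. It states that the semismooth Newton method converges locally superlinearly to any zero of $\Phi^\varepsilon$, under structural conditions on the regularization and a positivity condition on $1+\psi''(y)p$.

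The difficulty is to bound the inverse of the Newton derivative uniformly near the zero. This derivative need not depend continuously on the iterate. It also contains a weight $w$ which may be unbounded and of either sign, because the iterates need not satisfy $0\le u\le1$. The proof in [2], the only earlier one we know, reduces the Newton system to the control and the multiplier. A nonsymmetric operator is inverted by the Fredholm alternative. Inverse bounds in $L^2$ and $L^4$ are then drawn from the theory of collectively compact operators, and a further argument bounds the scalar Schur complement of the volume constraint from below.

We keep instead the adjoint state and the multiplier as unknowns. The other two unknowns are eliminated by pointwise division, and what remains is a symmetric problem with quadratic form

$$
(\varphi,\mu)\in (H^2\cap H_0^1)(D)\times\mathbb R\ \longmapsto\ \int_D\frac{(-\Delta\varphi+\psi'(y)\varphi)^2}{1+\psi''(y)p}+\int_D w\,(\varphi-\mu)^2 .
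$$

The first term controls $\varphi$. The second then controls $\mu$, because $w$ is positive on a fixed open set and nonnegative elsewhere, up to an error that is small in $L^2$. Since $H^2\subset L^\infty$, this error is harmless. One coercivity estimate thus replaces the three arguments above.

Several ingredients are known. Symmetric positive definite Newton systems in a dual variable are used for convex problems with linear state equations by Hinze and Vierling [6], Wachsmuth [10], and Li, Onwunta and Wang [7]. The matrix in [7, (5.2)] is a discrete analogue of our form, with a nonnegative weight and no multiplier. Schur complements on $H^2\cap H^1_0$ and very weak state equations appear in the work of Sogn and Zulehner [8]. The comparison of $w$ with a nonnegative weight, and the use of the volume constraint to find a set where that weight is positive, come from Step 4 of the proof in [2]. We obtain this comparison from a factorization of the regularization (Lemma 3.3). Its proof adapts the classical argument that a Fréchet differentiable superposition operator from $L^2$ to $L^2$ is affine; see [9], and [5] for the related norm gap in Newton differentiability. Our contribution is to combine these ideas into a proof of the full theorem. None of the results mentioned in this paragraph is assumed.

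Section 2 fixes the data and recalls the optimality system. Section 3 describes the regularization and establishes its factorization. The convergence theorem is stated and proved in Section 4.

## 2. PROBLEM STATEMENT AND OPTIMALITY CONDITIONS

The following hypotheses are those of [2, Section 4.1].

**Assumption 2.1.** The set $D\subset\mathbb R^N$, $N\in\{2,3\}$, is a bounded domain, convex or of class $\mathcal C^2$. Moreover $y^\dagger\in L^2(D)$ and $0<m<|D|$. The function $\psi:\mathbb R\to\mathbb R$ is nondecreasing, and $\psi'$, $\psi''$, $\psi'''$ are bounded.

We equip $Y:=(H^2\cap H^1_0)(D)$ with the $H^2$ norm and write

$$
A:=-\Delta,\qquad B(y):=A+\psi'(y).
$$

We use two classical facts about such domains. The space $Y$ embeds continuously in $\mathcal C(\overline D)$, and $A:Y\to L^2(D)$ is an isomorphism [4, Theorems 2.2.2.3 and 3.2.1.2].

The first order conditions for (1.1), derived in [2, Section 2], consist of the equations

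$$
B(y)p+y-y^\dagger=0,\qquad Ay+\psi(y)-u=0,\qquad \int_D u=m, \tag{2.1}
$$

and the switching rule

$$
0\le u\le 1,\qquad u=1\ \text{ on }[\lambda-p<0],\qquad u=0\ \text{ on }[\lambda-p>0]. \tag{2.2}
$$

They serve here only to motivate the equation studied below.

## 3. SOLUTION STRATEGY

### 3.1. Standard notions of nonsmooth analysis

**Definition 3.1.** Let $F:\mathcal X\to\mathcal Y$ be a map between Banach spaces. A map $G:\mathcal X\to\mathcal L(\mathcal X,\mathcal Y)$ is a *Newton derivative* of $F$ if, for each $x\in\mathcal X$,

$$
\|F(x+e)-F(x)-G(x+e)e\|=o(\|e\|)\qquad\text{as } e\to0 .
$$

For a locally Lipschitz function $f:\mathbb R^n\to\mathbb R$, Clarke's generalized gradient $\partial f(z)$ is the convex hull of all limits of gradients $\nabla f(z_k)$ with $z_k\to z$. The points $z_k$ may be required to avoid any given null set [3, Theorem 2.5.1]. In particular, for $n=1$, if $a\le f'\le b$ a.e. on an open set, then $\partial f\subset[a,b]$ at every point of that set. We also use the product rule [3, Proposition 2.3.13] for locally Lipschitz functions:

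$$
\partial(f_1f_2)(z)\subset f_2(z)\,\partial f_1(z)+f_1(z)\,\partial f_2(z). \tag{3.1}
$$

### 3.2. The regularization and its structure

In [2], the rule (2.2) is replaced by an equation $T^\varepsilon(u,\lambda-p)=0$. The parameter $\varepsilon>0$ is fixed throughout, so we write $T$ and $\theta$ for the functions called $T^\varepsilon$ and $\theta^\varepsilon$ there.

**Assumption 3.2.** The function $T:\mathbb R^2\to\mathbb R$ is locally Lipschitz, its partial derivatives $(T_s,T_t)$ are represented by a Borel selection of $\partial T$, and the following hold.

1. The map $(u,g)\mapsto T(u,g)$ sends $L^2(D)\times L^\infty(D)$ into $L^2(D)$ and has the Newton derivative $(v,k)\mapsto T_s(u,g)v+T_t(u,g)k$.
2. There is a nonincreasing Lipschitz function $\theta:\mathbb R\to[0,1]$ with $T(\theta(t),t)=0$ for all $t$.
3. There is $\alpha>0$ with $T_s\ge\alpha$ a.e.
4. For each $\kappa>0$ there is $\eta>0$ such that $\theta'\le-\eta$ a.e. on $[\kappa\le\theta\le1-\kappa]$.

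These four conditions are contained in items (a), (b), (c) and (f) of [2, Assumption 3.4], with the Newton derivative used in [2, (4.20)]. Items (d), (e) and (g) are not needed. Taking values in $\partial T$ at the kinks is the convention of [2, Section 5.4]; Remark 4.4 returns to this point.

The three regularizations proposed in [2] can be written as

$$
\varepsilon\Big(s-\max\big(0,\min(1,\tfrac12-\tfrac t\varepsilon)\big)\Big),\qquad s\sqrt{\varepsilon^2+t^2}+\min(0,t),\qquad \tfrac t2+\big(s-\tfrac12\big)\sqrt{\varepsilon^2+t^2}. \tag{3.2}
$$

All three are affine in $s$. The next lemma shows that condition 1 forces this.

**Lemma 3.3.** *Let Assumption 3.2 hold. There is a locally Lipschitz function $h:\mathbb R\to[\alpha,\infty)$ such that, for all $(s,t)\in\mathbb R^2$,*

$$
T(s,t)=h(t)\,(s-\theta(t)),\qquad T_s(s,t)=h(t), \tag{3.3}
$$

$$
T_t(s,t)\in-h(t)\,\partial\theta(t)+(s-\theta(t))\,\partial h(t). \tag{3.4}
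$$

*Proof.* Fix $s_0,s,t\in\mathbb R$ and let $S\subset D$ have positive measure. Apply condition 1 at the constant pair $(s_0,t)$ with the increment $((s-s_0)\mathbf 1_S,0)$. This gives

$$
\big|T(s,t)-T(s_0,t)-T_s(s,t)(s-s_0)\big|\;|S|^{1/2}=o(|S|^{1/2})\qquad\text{as }|S|\to0 .
$$

The first factor does not depend on $S$, so it is zero. Hence $T(\cdot,t)$ is affine, and $T_s(s,t)$ equals its slope $h(t):=T(1,t)-T(0,t)$. The function $h$ is locally Lipschitz, and $h\ge\alpha$ by condition 3 and continuity. Condition 2 now yields (3.3), and the product rule (3.1) yields (3.4). $\square$

## 4. STUDY OF THE SEMILINEAR ELLIPTIC PROBLEM

### 4.1. Problem formulation

Equip the spaces

$$
\mathcal E:=L^2(D)\times Y\times Y\times\mathbb R,\qquad \mathcal F:=L^2(D)\times L^2(D)\times L^2(D)\times\mathbb R
$$

with any product norms. For $\zeta=(u,y,p,\lambda)\in\mathcal E$ put

$$
g:=\lambda-p,\qquad B:=B(y),\qquad C:=1+\psi''(y)p .
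$$

The regularized optimality map $\Phi^\varepsilon:\mathcal E\to\mathcal F$ and its Newton matrix are

$$
\Phi^\varepsilon(\zeta):=\begin{pmatrix}T(u,g)\\ Bp+y-y^\dagger\\ Ay+\psi(y)-u\\ \int_D u-m\end{pmatrix},\qquad
D\Phi^\varepsilon(\zeta):=\begin{pmatrix}T_s(u,g)&0&-T_t(u,g)&T_t(u,g)\\ 0&C&B&0\\ -1&B&0&0\\ \int_D&0&0&0\end{pmatrix}. \tag{4.1}
$$

We need a standard property of $B(y)$.

**Lemma 4.1.** *Let Assumption 2.1 hold. For $y\in Y$, the operator $B(y):Y\to L^2(D)$ is an isomorphism and is symmetric for the $L^2$ inner product. The norms of $B(y)$ and $B(y)^{-1}$ are bounded independently of $y$.*

*Proof.* Symmetry follows from Green's formula, and boundedness from that of $\psi'$. Let $f\in L^2(D)$. Since $\psi'\ge0$, the equation $B(y)z=f$ has a unique weak solution $z\in H^1_0(D)$, and $\|z\|_{L^2}\le c\|f\|_{L^2}$ with $c$ depending only on $D$. Then $Az=f-\psi'(y)z\in L^2(D)$, so $z\in Y$ and $\|z\|_{H^2}\le\|A^{-1}\|\,(1+c\|\psi'\|_{L^\infty})\|f\|_{L^2}$. $\square$

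The last hypothesis is [2, Assumption 4.3].

**Assumption 4.2.** There is $\gamma>0$ such that $1+\psi''(y)p\ge\gamma$ in $D$ whenever $(u,y,p)\in L^2(D)\times Y\times Y$ satisfies $0\le u\le1$ and the first two equations of (2.1).

### 4.2. Convergence of the Newton algorithm

**Theorem 4.3** (Amstutz and Laurain [2, Theorem 4.8]). *Let Assumptions 2.1, 3.2 and 4.2 hold, and let $\zeta^\varepsilon=(u^\varepsilon,y^\varepsilon,p^\varepsilon,\lambda^\varepsilon)\in\mathcal E$ be a zero of $\Phi^\varepsilon$. For $\zeta$ in a neighborhood of $\zeta^\varepsilon$, the operators $D\Phi^\varepsilon(\zeta):\mathcal E\to\mathcal F$ are invertible with uniformly bounded inverses. For every $\zeta_0\in\mathcal E$ close enough to $\zeta^\varepsilon$, the iterates*

$$
\zeta_{n+1}=\zeta_n-D\Phi^\varepsilon(\zeta_n)^{-1}\Phi^\varepsilon(\zeta_n) \tag{4.2}
$$

*are well defined and converge superlinearly to $\zeta^\varepsilon$ in $\mathcal E$.*

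*Proof.* Let $\zeta\in\mathcal E$ be such that $\rho:=\|\zeta-\zeta^\varepsilon\|\le1$ is small, and set

$$
w:=\frac{T_t(u,g)}{h(g)} .
$$

The letters $c$ and $c_0$ denote positive constants independent of $\zeta$. The value of $c$ may change from line to line.

**Step 1 (the coefficients).** By (3.3) we have $u^\varepsilon=\theta(\lambda^\varepsilon-p^\varepsilon)$. Thus $u^\varepsilon$ is continuous with values in $[0,1]$, and Assumption 4.2 applies at $\zeta^\varepsilon$. Since $\psi''$ and $\theta$ are bounded and Lipschitz, and $Y\subset L^\infty(D)$, we get for small $\rho$

$$
\gamma/2\le C\le c,\qquad \|\theta(g)-u^\varepsilon\|_{L^\infty}\le c\rho . \tag{4.3}
$$

As $D$ is connected, $u^\varepsilon$ attains its mean value $m/|D|\in(0,1)$. Fix $\kappa>0$ such that the open set

$$
\omega:=[\,2\kappa<u^\varepsilon<1-2\kappa\,]\subset D
$$

is nonempty, and take $\eta$ from condition 4 of Assumption 3.2. If $L$ is the Lipschitz constant of $\theta$, then $\partial\theta\subset[-L,0]$ on $\mathbb R$, and $\partial\theta\subset[-L,-\eta]$ on the open set $[\kappa<\theta<1-\kappa]$. By (4.3), the latter set contains $g(\omega)$ when $\rho$ is small. Moreover, $g$ takes its values in a fixed bounded interval, on which $\partial h$ is bounded. Dividing (3.4) by $h\ge\alpha$, we obtain

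$$
\eta\mathbf 1_\omega-R\le w\le L+R,\qquad\text{where } R:=c\,|u-\theta(g)| . \tag{4.4}
$$

By (4.3) we have $\|R\|_{L^2}\le c\rho$, and hence $\|w\|_{L^2}\le c$.

**Step 2 (coercivity).** On the Hilbert space $V:=Y\times\mathbb R$ consider the bilinear form

$$
a\big((q,\ell),(\varphi,\mu)\big):=\int_D C^{-1}\,Bq\,B\varphi+\int_D w\,(q-\ell)(\varphi-\mu).
$$

It is bounded, because $\|\varphi-\mu\|_{L^\infty}\le c\|v\|_V$ for $v=(\varphi,\mu)\in V$. Lemma 4.1 and the triangle inequality give

$$
\|\varphi\|_{H^2}\le c\|B\varphi\|_{L^2},\qquad |\omega|^{1/2}|\mu|\le\|\varphi-\mu\|_{L^2(\omega)}+\|\varphi\|_{L^2}.
$$

Together with (4.3) and (4.4), these imply

$$
a(v,v)\ \ge\ \int_D C^{-1}(B\varphi)^2+\eta\int_\omega(\varphi-\mu)^2-\|R\|_{L^1}\|\varphi-\mu\|_{L^\infty}^2\ \ge\ (c_0-c\rho)\|v\|_V^2 .
$$

So $a$ is coercive with constant $c_0/2$ when $\rho$ is small.

**Step 3 (uniform bound on the inverse).** Let $f=(f_1,f_2,f_3,f_4)\in\mathcal F$ and consider the system $D\Phi^\varepsilon(\zeta)(\delta u,\delta y,\delta p,\delta\lambda)=f$. Its first two rows say that

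$$
\delta u=\frac{f_1}{h(g)}+w\,(\delta p-\delta\lambda),\qquad \delta y=C^{-1}(f_2-B\,\delta p). \tag{4.5}
$$

For any $(\delta p,\delta\lambda)\in V$, these formulas define $\delta u,\delta y\in L^2(D)$. The last two rows, including the requirement $\delta y\in Y$, say that

$$
\delta y=B^{-1}(\delta u+f_3),\qquad \int_D\delta u=f_4 . \tag{4.6}
$$

Since $B$ is symmetric and maps $Y$ onto $L^2(D)$, the first equality holds if and only if $\int_D\delta y\,B\varphi=\int_D(\delta u+f_3)\varphi$ for all $\varphi\in Y$. Therefore (4.6) is equivalent to

$$
\int_D\delta u\,(\varphi-\mu)-\int_D\delta y\,B\varphi=-\int_D f_3\,\varphi-\mu f_4\qquad\forall(\varphi,\mu)\in V.
$$

Substituting (4.5) turns this into

$$
a\big((\delta p,\delta\lambda),(\varphi,\mu)\big)=\int_D\Big(\frac{f_2}{C}\,B\varphi-\frac{f_1}{h(g)}\,(\varphi-\mu)-f_3\,\varphi\Big)-\mu f_4\qquad\forall(\varphi,\mu)\in V. \tag{4.7}
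$$

The right-hand side is a linear functional on $V$ of norm at most $c\|f\|$. By Step 2 and the Lax–Milgram theorem, (4.7) has exactly one solution, and $\|(\delta p,\delta\lambda)\|_V\le c\|f\|$. Hence the Newton system has exactly one solution in $\mathcal E$. By (4.5), (4.6) and Lemma 4.1,

$$
\|\delta u\|_{L^2}\le\alpha^{-1}\|f_1\|_{L^2}+\|w\|_{L^2}\|\delta p-\delta\lambda\|_{L^\infty}\le c\|f\|,\qquad \|\delta y\|_{H^2}\le c\|\delta u+f_3\|_{L^2}\le c\|f\|.
$$

This proves $\|D\Phi^\varepsilon(\zeta)^{-1}\|_{\mathcal L(\mathcal F,\mathcal E)}\le c$ for small $\rho$.

**Step 4 (superlinear convergence).** We conclude by the usual argument, as in [5]. Set

$$
r:=\Phi^\varepsilon(\zeta)-\Phi^\varepsilon(\zeta^\varepsilon)-D\Phi^\varepsilon(\zeta)(\zeta-\zeta^\varepsilon).
$$

The first component of $r$ is $o(\rho)$ in $L^2(D)$ by condition 1 of Assumption 3.2, and the fourth is zero. The other two are, up to sign, the first order Taylor remainders of $(y,p)\mapsto\psi'(y)p$ and $y\mapsto\psi(y)$. They are $O(\rho^2)$ in $L^\infty(D)$, because $\psi''$ and $\psi'''$ are bounded and $Y\subset L^\infty(D)$. By Step 3, the Newton successor $\zeta^+$ of $\zeta$ satisfies

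$$
\|\zeta^+-\zeta^\varepsilon\|=\|D\Phi^\varepsilon(\zeta)^{-1}r\|=o(\|\zeta-\zeta^\varepsilon\|). \tag{4.8}
$$

On a small ball centered at $\zeta^\varepsilon$, each step is therefore defined and at least halves the error. Iterates started in this ball stay in it and converge to $\zeta^\varepsilon$, superlinearly by (4.8). $\square$

**Remark 4.4** (values of the derivative at kinks). The conditions on the derivatives in [2, Assumption 3.4] are stated almost everywhere, whereas (4.1) depends on pointwise values. Some convention on these values is therefore part of the theorem. For example, take the third function in (3.2), $\psi=0$, $m=|D|/2$ and $y^\dagger=A^{-1}\frac12$. Then $(\frac12,y^\dagger,0,0)$ is a zero of $\Phi^\varepsilon$. Resetting $T_t$ to $0$ on the null set $[t=0]$ would make the last column of the Newton matrix vanish at this zero.

We have used the Clarke convention of [2, Section 5.4]. One may instead read the hypotheses as holding at every point, which is how they are applied in the proof of [2, Theorem 4.8]. In that reading, $T_t$ is Lipschitz in $s$, locally uniformly in $t$, and

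$$
T_t(\theta(t),t)=-T_s(\theta(t),t)\,\theta'(t)\qquad\text{for all } t,
$$

where $\theta'$ is a bounded nonpositive representative satisfying condition 4 everywhere. Our proof covers this reading too. The factorization (3.3) does not depend on the convention, so these properties give $|w+\theta'(g)|\le c|u-\theta(g)|$. This implies (4.4), which is all that was deduced from the generalized gradient.

## REFERENCES

[1] S. Amstutz. A semismooth Newton method for topology optimization. *Nonlinear Anal.*, 73(6):1585–1595, 2010.

[2] S. Amstutz and A. Laurain. A semismooth Newton method for a class of semilinear optimal control problems with box and volume constraints. Preprint hal-00636063v2, 2012.

[3] F. H. Clarke. *Optimization and nonsmooth analysis*, volume 5 of *Classics in Applied Mathematics*. SIAM, Philadelphia, second edition, 1990.

[4] P. Grisvard. *Elliptic problems in nonsmooth domains*. Pitman, Boston, 1985.

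[5] M. Hintermüller, K. Ito, and K. Kunisch. The primal-dual active set strategy as a semismooth Newton method. *SIAM J. Optim.*, 13(3):865–888, 2002.

[6] M. Hinze and M. Vierling. The semi-smooth Newton method for variationally discretized control constrained elliptic optimal control problems; implementation, convergence and globalization. Hamburger Beiträge zur Angewandten Mathematik 2009-15, revised 2012.

[7] Z. Li, A. Onwunta, and H. Wang. A preconditioned semismooth Newton method for box-constrained elliptic optimal control problems with random coefficients. arXiv:2611.00246, 2026.

[8] J. Sogn and W. Zulehner. Schur complement preconditioners for multiple saddle point problems of block tridiagonal form with application to optimization problems. arXiv:1708.09245, 2017.

[9] M. Väth. Degeneracy results for fully nonlinear integral operators. arXiv:1908.09934, 2019.

[10] D. Wachsmuth. A globalized inexact semismooth Newton method for strongly convex optimal control problems. arXiv:2503.21612, 2025.
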